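# Newton's Method for Convex Generalized Fractional Programs: Two Ratios Generically Cost a Logarithm, Three Can Lower the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method on the parametric function of a convex generalized fractional program with a compact feasible set, when a generic constant is added to the numerators. No smoothness or uniqueness is assumed. With two ratios, for almost every constant, one step reduces a small error $\varepsilon$ to $O(\varepsilon^2L\log^3L)$, where $L=\log(1/\varepsilon)$. Hence local convergence is R-quadratic. An example shows that this one-step bound is sharp up to the factor $\log^2L$. With three ratios, R-quadratic convergence can fail. For each $\gamma\in(21/11,2)$, we construct a program on which, for almost every constant, the method with right derivatives has order exactly $\gamma$ from intervals of starting values that accumulate at the optimal value.

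**Key Words.** Generalized fractional programming, Newton's method, generic rate of convergence, optimal value functions.

## 1. Introduction

This paper examines how the number of ratios limits the speed of Newton's method for the program

$$\text{(P)}\qquad \bar\theta=\min_{x\in S}\ \max_{1\le i\le p} f_i(x)/g_i(x).$$

The method seeks $\bar\theta$ as the zero of the optimal value function of

$$(\mathrm P_\theta)\qquad F(\theta)=\min_{x\in S}\ \max_{1\le i\le p}\,[f_i(x)-\theta g_i(x)].$$

Throughout, $S\subset R^n$ is nonempty, compact, and convex, the $f_i$ and $g_i$ are continuous, and $g_i>0$. We also assume that each $f_i-\theta g_i$ is convex for all $\theta$ in a compact interval $I$. This covers linear ratios, and convex-concave ratios when $I\subset[0,\infty)$.

For $p=1$, the function $F$ is concave, and Newton's method is the superlinearly convergent procedure of Dinkelbach (Refs. 2–3). Crouzeix, Ferland, and Schaible (Ref. 1) extended that procedure to $p>1$. They found that two ratios suffice to destroy both the concavity of $F$ and the superlinear convergence of their algorithm, which no longer coincides with Newton's method. They recovered local concavity when only one ratio is active, and they read their error bound as a sign that additional ratios slow the algorithm down.

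Later work restored fast convergence in several ways. The normalized algorithm of Ref. 4 has order at least $(1+\sqrt5)/2$ under regularity conditions, and it is quadratic under a further condition (Ref. 5). The dual algorithm of Ref. 6 is superlinear under an additional hypothesis, and the algorithm of Ref. 7 is always superlinear on its problem class. For concave $F$, optimal worst-case rates are determined in Ref. 8. To our knowledge, no order greater than one has been established for several ratios without regularity or growth assumptions.

Even for $p=1$, such an order can fail at exceptional roots. We therefore add one constant $c$, called a *shift*, to all numerators. This replaces $F$ by $F+c$ and leaves the solutions of $(\mathrm P_\theta)$ unchanged. We ask what holds for almost every shift among those that put $\bar\theta$ in the interior of $I$.

Let $\varepsilon$ be the current error, assumed small, and let $L=\log(1/\varepsilon)$. The error after one Newton step behaves as follows.

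| Ratios | Guaranteed for almost every shift | Attained in an example |
|---|---|---|
| $p=1$ | $O(\varepsilon^2)$ | $\varepsilon^2$ |
| $p=2$ | $O(\varepsilon^2L\log^3L)$ | a multiple of $\varepsilon^2L\log L$ along a sequence of starting values, for a set of shifts of positive measure |
| $p\ge3$ | not determined here | $\varepsilon^{\gamma+o(1)}$ along entire runs, for almost every shift and any prescribed $\gamma\in(21/11,2)$ |

The first row follows at once from Lebesgue's theorem on monotone functions. The other two rows are our results. Together they show that two is exactly the largest number of ratios for which generic local R-quadratic convergence is guaranteed. The two-ratio bound cannot come from second derivatives, because $F$ may be nowhere twice differentiable.

Section 2 gives the inequality that replaces concavity, together with a converse that produces our examples. Section 3 describes the method. Two ratios are treated in Section 4 and three ratios in Section 5.

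## 2. General Properties of F

Write $f=(f_1,\dots,f_p)^T$ and $g=(g_1,\dots,g_p)^T$, and let $M(\theta)$ be the solution set of $(\mathrm P_\theta)$. By the minimax theorem, for each $\theta\in I$ there is a *multiplier*, that is, a vector $u$ in the unit simplex with

$$\min_{x\in S}u^T[f(x)-\theta g(x)]=F(\theta).$$

We call $u^Tg(x)$ a *slope at* $\theta$ whenever $u$ is a multiplier and $x\in M(\theta)$.

Select a multiplier $u(t)$ and a solution $x(t)$ for each $t\in I$, in any way. Put

$$G=-F,\qquad D(s,t)=\frac{G(t)-G(s)}{t-s},\qquad K(s,t)=u(s)^Tg(x(t)),\qquad h(t)=K(t,t).$$

We will often use the identity

$$(t-r)D(r,t)=(s-r)D(r,s)+(t-s)D(s,t),\qquad r<s<t.\tag{1}$$

The next proposition is a multiplier form of Proposition 2.2 in Ref. 1. Part (b) is a version of the usual envelope formula.

**Proposition 2.1.** (a) For $s<t$ in $I$,

$$K(t,s)\le D(s,t)\le K(s,t).\tag{2}$$

(b) We have $h=G'$ almost everywhere, so $D(s,t)$ is the mean of $h$ between $s$ and $t$.

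**Proof.** (a) For any $s,t\in I$,

$$F(s)\le u(s)^T[f(x(t))-sg(x(t))]\le F(t)+(t-s)K(s,t).$$

Using both orders of $s$ and $t$ gives (2).

(b) By (2), $G$ is Lipschitz. For each rational open box $W$, only countably many points of $u^{-1}(W)$ are isolated in that set from the left or from the right. Hence, for all but countably many $t$, the vector $u(t)$ is a cluster value of $u(s)$ both as $s\uparrow t$ and as $s\downarrow t$. If $G'(t)$ exists at such a point, (2) gives $h(t)\ge G'(t)$ and $h(t)\le G'(t)$. □

Up to a linear term, Ineq. (2) is the only restriction on $F$.

**Proposition 2.2.** Let $a:I\to R$ and $v,d:I\to R^{p-1}$ be bounded. Suppose that a function $G:I\to R$ satisfies (2) with

$$K(s,t)=a(t)+v(s)^Td(t).\tag{3}$$

Then, for every large $c_0$, there is a program with $p$ linear ratios on a compact convex set such that $F(\theta)=-G(\theta)-c_0\theta$ on $I$. For this program, $K(t,t)+c_0$ is a slope at $t$.

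**Proof.** Enclose $v(I)$ in a simplex with $p$ vertices, and let $u(s)$ be the barycentric coordinates of $v(s)$. Then $K(s,t)+c_0=u(s)^Tz(t)$ for a bounded map $z$. If $c_0$ is large, all components of $z$ are at least 1.

Let $\Phi(\theta)=-G(\theta)-c_0\theta$. By (2), $\Phi$ is Lipschitz and

$$\Phi(s)\le\Phi(t)+(t-s)u(s)^Tz(t),\qquad s,t\in I.\tag{4}$$

Let $S\subset R^p\times R^p$ be the closed convex hull of the points

$$x(t)=(\Phi(t)\mathbf 1+tz(t),\ z(t)),\qquad t\in I,$$

and let $f,g$ be the two projections. By (4), the inequality $u(s)^T(f-sg)\ge\Phi(s)$ holds at every $x(t)$, and hence on $S$. At $x(s)$, all components of $f-sg$ equal $\Phi(s)$. Thus $F(s)=\Phi(s)$, the point $x(s)$ is optimal, and $u(s)$ is a multiplier. □

**Example 2.1.** Let $G$ be a primitive of

$$h_0(\theta)=\sum_{j\ge0}2^{-j}\cos(2^j\theta).$$

The error bound for the trapezoidal rule gives, with an absolute constant $C$,

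$$\left|D(s,t)-\tfrac12[h_0(s)+h_0(t)]\right|\le\sum_{j\ge0}2^{-j}\min\{2,4^j(t-s)^2/12\}\le C|t-s|.$$

So (2) holds with $K(s,t)=\frac12[h_0(s)+h_0(t)]+C(t-s)$, which has the form (3) with $p=2$. Hardy (Ref. 9) proved that $h_0$ has a finite derivative at no point. Hence, with two linear ratios, $F$ can be continuously differentiable and nowhere twice differentiable on $I$. In particular, it need not be concave, or a difference of concave functions, on any subinterval.

## 3. Description of the Method

Let $\bar\theta$ denote the optimal value of the shifted program, so that $F(\bar\theta)+c=0$ (Ref. 1, Theorem 4.1). Starting from $\theta_0$ near $\bar\theta$, Newton's method repeats two steps.

*Step 1.* Solve $(\mathrm P_{\theta_k})$, obtaining a solution $x^k$ and a multiplier $u^k$. Stop if $F(\theta_k)+c=0$.

*Step 2.* Set $\theta_{k+1}=\theta_k+[F(\theta_k)+c]/(u^k)^Tg(x^k)$.

If a step with slope $h$ leads from $\theta$ to $\theta^+$, then

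$$\theta^+-\bar\theta=(\theta-\bar\theta)\,[h-D(\theta,\bar\theta)]/h.\tag{5}$$

All slopes and difference quotients lie between the smallest and largest values of the $g_i$. Therefore $c\mapsto\bar\theta$ is bi-Lipschitz, and "almost every shift" means the same as "almost every $\bar\theta$." We write

$$\varepsilon=|\theta-\bar\theta|,\qquad L=\log(1/\varepsilon).$$

For $p=1$, (2) shows that slopes are nondecreasing in $\theta$. They are thus differentiable almost everywhere, and (5) gives $|\theta^+-\bar\theta|=O(\varepsilon^2)$ for almost every shift.

A generic shift does not accelerate the algorithm of Ref. 1. In Example 2.3 of that paper, with any shift $0<c<4$, the algorithm eventually follows the recursion $\theta_{k+1}=\theta_k/3+c/2$. Its convergence remains linear.

## 4. Two-Ratio Case

Our main positive result is the following.

**Theorem 4.1.** Let $p=2$. For almost every shift with $\bar\theta$ interior to $I$, there are a constant $C$ and a neighborhood of $\bar\theta$ with the following properties, for every choice of solutions and multipliers.

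(a) A step from any $\theta\ne\bar\theta$ in the neighborhood satisfies

$$|\theta^+-\bar\theta|\le C\varepsilon^2L\log^3L.$$

(b) A run started in the neighborhood either stops at $\bar\theta$ or satisfies $|\theta_k-\bar\theta|\le\exp(-b2^k)$ for some $b>0$ and all $k$.

We prepare the proof with three propositions. Fix a selection as in Section 2. Then (3) holds with the bounded scalar functions

$$v(s)=u_1(s)\in[0,1],\qquad a(t)=g_2(x(t)),\qquad d(t)=g_1(x(t))-g_2(x(t)).$$

Define

$$\omega(s,t)=K(s,t)-K(t,s)=a(t)-a(s)+v(s)d(t)-v(t)d(s).$$

By (2),

$$\omega(s,t)\ge0\quad(s<t),\qquad |K(s,t)-D(s,t)|\le|\omega(s,t)|\quad(s\ne t).\tag{6}$$

Below, $C$ denotes constants that may change from line to line.

The first proposition is the central estimate. Its square root determines the power of $L$ in the theorem.

**Proposition 4.1.** For $t_0<\dots<t_r$ in $I$, let $V=\sum_i|v(t_i)-v(t_{i-1})|$. Then

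$$\sum_i\omega(t_{i-1},t_i)\le C\sqrt{1+V},$$

where $C$ depends only on the bounds for $a$ and $d$.

**Proof.** For $P=(a,v,d)$ and $P'=(a',v',d')$ in $R^3$, put

$$\Omega(P,P')=a'-a+vd'-v'd=(a'+v'd')-(a+vd)-(d+d')(v'-v).$$

Join the points $(a,v,d)(t_i)$, in order, by a polygonal path. The form $\Omega$ is antisymmetric and affine in each argument. Hence it is additive along each segment, and $\Omega(P,P')\ge0$ whenever $P$ precedes $P'$ on the path.

Let $\eta=(1+V)^{-1/2}$, and choose a translate of $\eta\mathbb Z$ that contains no $d(t_i)$. Cut the path wherever its $d$-coordinate lies on this grid. This produces finitely many arcs.

On each arc, $d$ stays within $\eta/2$ of some constant $d_*$. For two points of the arc, $\Omega$ therefore differs from the increment of $a+vd-2d_*v$ by at most $\eta|v'-v|$. It follows that

$$\sum_i\omega(t_{i-1},t_i)\le2\eta V+\sum_{\text{arcs}}\Omega(\text{initial point},\text{final point}).$$

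The first and last arcs contribute at most $C$. Classify the others by the grid values $(\delta,\delta')$ of $d$ at their initial and final points. Since $|\delta-\delta'|\le\eta$, there are at most $C/\eta$ classes.

Let $(P_1,Q_1),(P_2,Q_2),\dots$ be the endpoints of the arcs in one class, in order. With $\varphi=a-\delta'v$ and $\psi=a-\delta v$, we have

$$\Omega(P_i,Q_j)=\psi(Q_j)-\varphi(P_i)\qquad\text{for all }i,j.$$

The point $Q_i$ precedes or equals $P_{i+1}$, so $\psi(Q_i)\le\varphi(P_{i+1})$. Telescoping now gives $\sum_i\Omega(P_i,Q_i)\le C$. The total is at most $2\eta V+C/\eta$. □

We next consider regions where $d$ is bounded away from zero. Fix $\kappa>0$, and let $E=\{t:|d(t)|\ge\kappa\}$. For a closed interval $J$, let $J^*$ be the concentric interval of three times its length. Call $J$ *rich* if $J^*\subset I$ and $J^*$ contains a point of $E$ at distance at least $|J|/2$ from $J$.

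Let $U(J)$ be the increment of $v$ over $J$, divided by $|J|$. Writing osc for supremum minus infimum, put

$$Z(J)=\frac{\sup_{J^*\times J^*}|\omega|}{|J|},\qquad R(J)=\frac{(\operatorname{osc}_{J^*}v)(\operatorname{osc}_{J^*}d)}{|J|}.$$

**Proposition 4.2.** There are an integer $B\ge4$ and a constant $C$, depending only on $\kappa$ and the bound for $d$, with the following property. If a rich interval $J$ is divided into $B$ equal parts and $J'$ is one of them, then

$$|U(J')-U(J)|\le C[R(J)+Z(J)],\tag{7}$$

$$\operatorname{osc}_{J^*}v+\operatorname{osc}_{J^*}h\le C|J|\,[\,|U(J)|+R(J)+Z(J)\,],\tag{8}$$

$$R(J')\le\tfrac12R(J)+CZ(J).\tag{9}$$

**Proof.** Let $t_*\in E$ be a point that makes $J$ rich, and put $\delta=|J|Z(J)$. Let $\alpha,\beta$ be the oscillations of $v,d$ on $J^*$, and let $\alpha',\beta'$ be those on $(J')^*$.

On $J^*\times J^*$, changing the first argument of $K$ changes its value by at most $C\alpha$. Exchanging the arguments changes it by at most $\delta$. With (6), this shows that $K$, $h$, and $D$ have oscillation at most $C(\alpha+\delta)$ for arguments in $J^*$.

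Put $\varphi(s)=K(s,t_*)-K(t_*,t_*)/2$. From (6) and the identity

$$K(s,t)=K(s,t_*)+K(t_*,t)-K(t_*,t_*)+[v(s)-v(t_*)][d(t)-d(t_*)],$$

we obtain

$$|D(s,t)-\varphi(s)-\varphi(t)|\le\alpha\beta+2\delta.$$

Insert this into (1), taking $r,t$ to be the endpoints of $J^*$. It follows that $\varphi$ is within $2(\alpha\beta+2\delta)$ of its chord over $J^*$. Since $\varphi-d(t_*)v$ is constant, $v$ is within $2(\alpha\beta+2\delta)/\kappa$ of an affine function on $J^*$. This proves (7) and (8) for any fixed $B$.

For $s,s'\in(J')^*$, we have $|s-s'|\le3|J|/B$. Both points lie on the same side of $t_*$, at distance at least $|J|/4$ from it. By (1),

$$|D(s,t_*)-D(s',t_*)|\le(12/B)\,C(\alpha+\delta).$$

Using (6) and $|d(t_*)|\ge\kappa$, we get

$$\alpha'\le C_1(\alpha/B+\delta),\tag{10}$$

with $C_1$ independent of $B$.

The expression

$$[v(s)-v(s')][d(t)-d(t')]-[v(t)-v(t')][d(s)-d(s')]$$

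is a signed sum of four values of $\omega$. Taking $s,s'\in J^*$ and $t,t'\in(J')^*$ gives $\alpha\beta'\le\alpha'\beta+4\delta$.

If $\delta<\alpha/B$, then (10) and $\alpha'\le\alpha$ yield

$$\alpha'\beta'\le(\alpha'/\alpha)^2\alpha\beta+4\delta\le4C_1^2B^{-2}\alpha\beta+4\delta.$$

Otherwise, (10) gives $\alpha'\le2C_1\delta$, so $\alpha'\beta'\le C\delta$. Choosing $B\ge8C_1^2$ and dividing by $|J'|$ proves (9). □

Points with $d(t)=0$ need a different argument. At such a point, (2) provides a supporting line below $G$. Thus $t$ is a *contact point*, meaning that $G$ equals its largest convex minorant on $I$ there. This minorant is Lipschitz. Let $w$ be a bounded, nondecreasing selection of its subgradients.

**Proposition 4.3.** Let $N\ge1$ and $t_1<\dots<t_r$. Suppose that a contact point lies strictly between any two consecutive $t_i$, and that

$$A_i:=|h(t_i)-w(t_i)|\ge2^{-N}\qquad\text{for all }i.$$

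Then $\sum_iA_i\le CN$.

**Proof.** The substitution of $G(-t)$ for $G(t)$ and $-K(-s,-t)$ for $K(s,t)$ preserves (2) and (3). It therefore suffices to treat the points with $h(t_i)>w_i:=w(t_i)$. The $A_i$ are bounded, so we may discard the first point.

Choose contact points $y_i\in(t_{i-1},t_i)$. Then $D(t,y_i)\le w_i$ for all $t<y_i$. We distinguish two types of index.

- Type I: $D(y_i,t_i)\le w_i+A_i/4$. Set $s_i=t_i$. By (1), $D(t,s_i)\le w_i+A_i/4$ for $t<y_i$.
- Type II: $D(y_i,t_i)>w_i+A_i/4$. Set $s_i=y_i$. By (2), $K(s_i,t_i)>w_i+A_i/4$.

If $i<j$ have the same type, then (2) gives

$$\begin{aligned}d(t_i)[v(s_i)-v(s_j)]&\ge K(s_i,t_i)-D(t_i,s_j)\\&\ge-(w_j-w_i)+\begin{cases}A_i-A_j/4,&\text{type I},\\A_i/4,&\text{type II}.\end{cases}\end{aligned}\tag{11}$$

Divide each type into $O(N)$ classes. One class has $|d(t_i)|\le2^{-N}/8$. In each other class, $d(t_i)$ has a fixed sign and $\eta\le|d(t_i)|\le2\eta$ for some $\eta$.

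Sum (11) over consecutive members of a class. In the first class, the left side is at most $A_i/8$. In any other class, first multiply by $\eta/|d(t_i)|\in[1/2,1]$. The left sides then telescope, and the terms involving $A$ are at least $A_i/2-A_j/4$ or $A_i/8$, according to the type. Since $w$ is bounded and monotone, each class has $\sum A_i\le C$. □

We now combine these estimates. Treating difference quotients as a martingale is a standard device for Zygmund functions; see Ref. 10. We use Azuma's inequality (Ref. 11): after $N$ steps of size at most $b$, a martingale has moved by $A$ or more with probability at most $2\exp(-A^2/(2Nb^2))$.

**Proof of Theorem 4.1.** We first show that, for the fixed selection and almost every $\bar\theta$,

$$|h(\theta)-h(\bar\theta)|=O(\varepsilon L\log^3L)\qquad\text{as }\theta\to\bar\theta.\tag{12}$$

For large integers $m$, put

$$N=2^m,\qquad\Lambda=Nm^3,\qquad\lambda=\Lambda^{1/2}m^{5/4}.$$

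*Contact points.* Let $A(t)=|h(t)-w(t)|$. For each $t$ with $A(t)\ge2^{-N}$, form the open interval with center $t$ and radius $A(t)/\Lambda$. Let $H_m$ be the union of those intervals that contain a contact point.

In a finite disjoint family of these intervals, Proposition 4.3 applies separately to the odd-numbered and the even-numbered centers. By Vitali's covering lemma, every compact subset of $H_m$ has measure at most $CN/\Lambda=Cm^{-3}$. The same bound therefore holds for the open set $H_m$.

By the Borel–Cantelli lemma, almost every contact point $\bar\theta$ satisfies, for all large $m$,

$$A(\theta)\le\max\{2^{-N},\Lambda\varepsilon\}\qquad\text{for all }\theta\in I.$$

In particular, $A(\bar\theta)=0$. Take the least $m$ with $2^{-N}\le\varepsilon$. Since $w$ is differentiable almost everywhere, (12) holds at almost every contact point.

*Points of $E$.* Subdivide $I$ repeatedly into $B$ equal parts. Almost every point of $E$ is an interior point of $I$ and a density point of the closure of $E$. All sufficiently small grid intervals containing such a point are rich. There are countably many grid intervals. It therefore suffices to fix a rich one, $J_0$, and to consider the points of $J_0$ that lie only in rich grid subintervals of $J_0$.

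Take $m$ so large that $|U(J_0)|$, $R(J_0)$, and $Z(J_0)$ are at most $\lambda$, and that $\lambda\le\Lambda/2$. Subdivide $J_0$, stopping at an interval $J$ as soon as one of the following holds:

(i) $J$ is $N$ generations below $J_0$, or $J$ is not rich;

(ii) $|U(J)|>\Lambda$;

(iii) $Z(J)>\lambda$.

The stopped intervals partition $J_0$. By (9), every interval $J$ that is subdivided has $R(J)\le C\lambda$. Hence (8) gives

$$\operatorname{osc}_{J^*}v+\operatorname{osc}_{J^*}h\le C\Lambda|J|.\tag{13}$$

Applying this to its parent shows that each stopped interval also satisfies (13), with a larger $C$.

For a uniformly random point of $J_0$, the successive values of $U$ form a martingale. By (7), its increments before stopping are at most $C\lambda$. So the stopped intervals of type (ii) have total length at most

$$C\exp[-\Lambda^2/(CN\lambda^2)]=C\exp(-\sqrt m/C).$$

Now consider the stopped intervals of type (iii). Vitali's lemma selects $J_1,\dots,J_r$ among them, with disjoint $J_i^*$, such that the total length of all of them is at most $9\sum_i|J_i|$. Number the selected intervals from left to right. Choose $s_i<t_i$ in $J_i^*$ with $\omega(s_i,t_i)>\lambda|J_i|$.

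The variation of $v$ along $s_1,t_1,s_2,t_2,\dots$ is at most $C\Lambda$. Indeed, by (13), the values $v(s_i)$ and $v(t_i)$ are within $C\Lambda|J_i|$ of the value at the left endpoint of $J_i$. Also, summing (13) over the partition shows that $v$ is $C\Lambda$-Lipschitz on the endpoints of stopped intervals. Proposition 4.1 now gives

$$\sum_i|J_i|\le C\Lambda^{1/2}/\lambda=Cm^{-5/4}.$$

Both length bounds are summable in $m$. Hence, for almost every point $\bar\theta$ under consideration and all large $m$, (13) holds for the grid intervals containing $\bar\theta$ down to generation $N$. Given $\theta$ near $\bar\theta$, take the smallest grid interval $J$ containing $\bar\theta$ with $|J|\ge\varepsilon$. Its generation is $O(L)$, and $\theta\in J^*$. Using the least $m$ for which $N$ exceeds this generation gives (12).

*Conclusion.* The contact points and the sets $E$ for $\kappa=1,1/2,1/3,\dots$ cover $I$. Thus (12) holds almost everywhere.

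By compactness, there is a selection that minimizes the slope at every $\theta$, and another that maximizes it. Apply (12) and Proposition 2.1(b) to both. For almost every $\bar\theta$, the quotient $D(\theta,\bar\theta)$ and all slopes at $\theta$ are then within $O(\varepsilon L\log^3L)$ of $G'(\bar\theta)$. Part (a) follows from (5).

For (b), put $L_k=\log(1/|\theta_k-\bar\theta|)$. In a small enough neighborhood, (a) gives

$$L_{k+1}\ge2L_k-\sqrt{L_k}\ge\tfrac32L_k.$$

Hence $L_k\ge2^kL_0\prod_{i<k}(1-\frac12L_i^{-1/2})$, and these products are bounded away from zero. □

The factor $L$ in part (a) is necessary.

**Theorem 4.2.** There is a program with two linear ratios on a compact convex set for which the following holds for all $\bar\theta$ in a subset of $[0,1]$ of measure at least $0.9$. There are points $\theta\to\bar\theta$ at which $F$ is differentiable and the step with slope $-F'(\theta)$ satisfies

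$$|\theta^+-\bar\theta|\ge C^{-1}\varepsilon^2L\log L.$$

**Proof.** We add narrow tents to a parabola on $I=[0,1]$.

*The function.* For $j\ge1$, the points of *level* $j$ are the numbers $y=i4^{-j}\in(0,1)$ with $4\nmid i$. For such a point, put

$$d_y=2^{-j},\qquad\ell_y=d_y^2/4,\qquad\rho_j=8^{-j}/64,\qquad Q_y=[y-\rho_j,y+\rho_j].$$

Retain $y$ if $|y-y'|>2\rho_j+2\rho_i$ for every point $y'$ of each level $i<j$. Distinct points of the same level satisfy this separation automatically.

Let $T(\theta)=\ell_y(\rho_j-|\theta-y|)$ on each retained $Q_y$, and let $T=0$ elsewhere. Set $G(\theta)=16\theta^2+T(\theta)$.

*Verification of (2).* With braces denoting fractional parts, let

$$v_0(s)=\sum_{j\ge1}2^{-j}\{4^js\}.$$

For $s<s'$,

$$v_0(s')-v_0(s)\le\sum_j\min\{2^{-j},2^j(s'-s)\}\le4\sqrt{s'-s}.$$

At $y$, the function $v_0$ jumps down by $2d_y$. Let $v_y$ be the midpoint of this jump. Since $4d_y\sqrt\tau\le d_y^2/2+8\tau$,

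$$\operatorname{sgn}(y-s)\,d_y[v_0(s)-v_y]\ge2\ell_y-8|s-y|,\qquad s\ne y.\tag{14}$$

On a retained $Q_y$, define $v=v_y+d_y/4$ to the left of $y$, and $v=v_y-d_y/4$ from $y$ onward. Elsewhere, let $v=v_0$.

If $s$ lies in another retained interval $Q_{y'}$, then $v(s)$ is between the one-sided limits of $v_0$ at $y'$, and $|y'-y|\le2|s-y|$. Thus (14) and $16\rho_j\le\ell_y$ imply, for all $s\notin Q_y$ and $t\in Q_y$,

$$\operatorname{sgn}(y-s)\,d_y[v(s)-v_y]\ge2\ell_y-16|s-y|\ge\ell_y-16|s-t|.\tag{15}$$

Define $K(s,t)=32t+d_y[v(s)-v_y]$ if $t$ lies in a retained $Q_y$, and $K(s,t)=32t$ otherwise. This has the form (3) with $p=2$. Condition (2) is equivalent to

$$T(t)-T(s)\le(t-s)[K(s,t)-32t]+16(t-s)^2\qquad\text{for all }s,t.$$

If $t$ is outside the retained intervals, the left side is nonpositive, so the inequality holds. If $s,t\in Q_y$, it holds because $d_y[v(s)-v_y]$ is a supergradient at $s$ of the concave function $T|_{Q_y}$. If $t\in Q_y$ and $s\notin Q_y$, it follows from (15) and $T(t)\le\ell_y|t-s|$. Proposition 2.2 now supplies the program.

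*The roots.* Discard the points within $3\rho_i$ of a point of level $i$, for every $i$. Their measure is at most $6/64$.

For $j\ge3$, consider the event that the $j$th base-4 digit of $\bar\theta$ is nonzero and is followed by $\lceil\log_4(j\log j)\rceil$ zeros. Its probability is at least $3/(16j\log j)$, so the probabilities have an infinite sum. Any two of these events are disjoint or independent. The second Borel–Cantelli lemma remains valid for pairwise nonpositively correlated events (Ref. 12). Hence almost every undiscarded $\bar\theta$ has, for infinitely many $j$, a point $y$ of level $j$ with

$$0<\bar\theta-y\le4^{-j}/(j\log j).$$

This point is retained when $j$ is large. To see this, let $y'$ have level $i<j$. If $8^{-i}\le4^{-j}$, then $|y-y'|\ge4^{-j}>4\rho_i$. Otherwise $\rho_i>4^{-j}/64\ge\bar\theta-y+2\rho_j$, and $|\bar\theta-y'|>3\rho_i$ gives the required separation.

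Take $\theta=y-\rho_j/2$, where $K(\theta,\theta)=G'(\theta)$. For large $j$,

$$\rho_j/2\le\varepsilon\le2\cdot4^{-j}/(j\log j),$$

so $L=O(j)$. Since $T(\bar\theta)=0$,

$$G'(\theta)-D(\theta,\bar\theta)\ge\ell_y-16\varepsilon\ge\ell_y/2\ge\varepsilon j\log j/16.$$

The linear term added in Proposition 2.2 does not affect this difference. The claim follows from (5). □

Theorem 4.2 concerns the one-step estimate. It does not assert that a single run suffers this loss at every step. With three ratios, a larger loss persists along entire runs.

## 5. Three-Ratio Case

For $p=3$, the map $v$ in (3) is a plane curve. We construct a curve whose past and future are separated by a line at every time, with a margin that is much larger than the elapsed time on small scales.

The superposition of ever faster loops used here is in the spirit of the vertical curves in the Heisenberg group studied by Antonelli and Young (Ref. 13). Point-line configurations with unusually large separation, without an ordering requirement, are constructed in Ref. 14. The proof below uses neither result.

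**Proposition 5.1.** There are continuous functions $X,Y,Q:R\to R$ such that

$$H(s,t)=Y(s)-Y(t)-Q(t)[X(s)-X(t)]$$

satisfies

$$\operatorname{sgn}(s-t)\,H(s,t)\ge|s-t|^{10/11}/100\qquad\text{for all }s,t.$$

**Proof.** Let $b=2^{11}$ and $r=2^{-5}$, so that $br^2=2$. For $i\ge0$, put

$$X_i(t)=r^i\cos(b^it),\qquad Q_i(t)=2r^i\sin(b^it).$$

Define $X=\sum_iX_i$, $Q=\sum_iQ_i$, and

$$Y(t)=t+\tfrac12\sum_iQ_i(t)X_i(t)+\sum_{i<j}Q_i(t)X_j(t).$$

All series converge absolutely and uniformly.

Expand $H(s,t)$. Apart from $s-t$, the terms with both indices equal to $i$ add up to

$$r^{2i}\big[\sin(b^i(s-t))-(1-\cos(b^i(s-t)))\sin(b^i(s+t))\big].$$

The terms with unequal indices, the smaller being $i$, add up to

$$[Q_i(s)-Q_i(t)]\sum_{j>i}X_j(s)-[X_i(s)-X_i(t)]\sum_{j>i}Q_j(t).$$

With $\tau_i=b^i|s-t|$, the latter expression has modulus at most $r^{2i}(2\sqrt2/31)\min\{\tau_i,2\}$. Therefore, for $s\ne t$,

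$$\frac{H(s,t)}{s-t}\ge1+\sum_{i\ge0}2^i\chi(\tau_i),\qquad\chi(\tau)=\frac{\sin\tau+\cos\tau-1-0.092\min\{\tau,2\}}{\tau}.$$

We use three elementary bounds:

$$\chi(\tau)\ge0.908-0.52\tau\quad(\tau\le0.1),\qquad\chi(\tau)\ge-2.6/\tau,\qquad\chi(\tau)\ge-0.83.$$

The first follows from Taylor's formula, and the second from $\sin\tau+\cos\tau\ge-\sqrt2$. The third follows from the second when $\tau\ge\pi$. For $\tau\le\pi$, it follows from $\sin\tau\ge0$ and $1-\cos\tau\le0.73\tau$.

Let $l\ge0$ be the least index with $\tau_l>0.1$. Summing geometric series gives

$$1+\sum_{i<l}2^i\chi(\tau_i)\ge0.88\cdot2^l,\qquad\sum_{i>l}2^i\chi(\tau_i)\ge-0.03\cdot2^l.$$

The term $i=l$ is at least $-0.83\cdot2^l$. Hence

$$\frac{H(s,t)}{s-t}\ge0.02\cdot2^l\ge0.02\left(\frac{0.1}{|s-t|}\right)^{1/11}\ge\frac{|s-t|^{-1/11}}{100}.\qquad\square$$

**Theorem 5.1.** Let $21/11<\gamma<2$. There is a program with three linear ratios on a compact convex set that has the following properties.

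(a) At each $\theta\in[0,1)$, the right derivative $F'_+(\theta)$ exists, and $-F'_+(\theta)$ is a slope.

(b) For almost every $\bar\theta\in(0,1)$ and all sufficiently large $j$, every starting value with

$$0.6\gamma^j\le\log(1/|\theta_0-\bar\theta|)\le0.9\gamma^j$$

produces, with these slopes, an infinite run that converges to $\bar\theta$ and satisfies

$$\lim_{k\to\infty}\frac{\log|\theta_{k+1}-\bar\theta|}{\log|\theta_k-\bar\theta|}=\gamma.$$

In particular, these runs are not R-quadratically convergent.

**Proof.** (a) Choose $\alpha$ with $10/11<\alpha<\gamma-1$. Put $\lambda_j=\exp(\gamma^j)$, and let $G$ be a primitive on $[0,1]$ of the right-continuous function

$$h_0(\theta)=\sum_{j\ge1}\lambda_j^{-\alpha}(-1)^{\lfloor\lambda_j\theta\rfloor}.$$

Let $\nu(t)$ be the supremum of $\sum_i|h_0(t_i)-h_0(t_{i-1})|^{11/10}$ over the partitions of $[0,t]$. The $j$th term of $h_0$ has at most $\lambda_j$ jumps, so Minkowski's inequality gives

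$$\nu(1)^{10/11}\le2\sum_j\lambda_j^{10/11-\alpha}<\infty.$$

For $s<t$, we have $\nu(t)\ge\nu(s)+|h_0(t)-h_0(s)|^{11/10}$. Thus $\nu$ is nondecreasing, and

$$|D(s,t)-h_0(t)|\le|\nu(s)-\nu(t)|^{10/11}\qquad\text{for }s\ne t.$$

By Proposition 5.1, Ineq. (2) holds for

$$K(s,t)=h_0(t)-100H(\nu(s),\nu(t)).$$

This has the form (3) with $v(s)=(X(\nu(s)),Y(\nu(s)))$, and $K(t,t)=h_0(t)$. Proposition 2.2 gives a program with three ratios for which $c_0+h_0=-F'_+$ is a slope.

(b) By the Borel–Cantelli lemma, almost every $\bar\theta$ admits $\delta>0$ such that its distance from $\lambda_i^{-1}\mathbb Z$ is at least $\delta/(i^2\lambda_i)$ for all $i$. Fix such a point.

Let $\xi_*=\alpha/(\gamma-1)$, which lies in $(0.9,1)$, and choose $\xi_1\in(\xi_*,1)$. Suppose that $j$ is large and that the current iterate $\theta$ has

$$\xi:=L/\gamma^j\in[0.6,\xi_1].$$

We compare each term of $h_0(\theta)$ with its mean between $\bar\theta$ and $\theta$.

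- Since $\varepsilon\le\lambda_{j-1}^{-0.6\gamma}$ and $0.6\gamma>1$, every term of index below $j$ is constant on this interval.
- The $j$th term has modulus $\lambda_j^{-\alpha}$. Its mean has modulus at most $\lambda_j^{-\alpha}/(\lambda_j\varepsilon)$, which is $o(\lambda_j^{-\alpha})$ because $\xi_1<1$.
- The later terms add up to $o(\lambda_j^{-\alpha})$ uniformly.

Consequently, uniformly for $\xi\in[0.6,\xi_1]$,

$$|h_0(\theta)-D(\theta,\bar\theta)|=(1+o(1))\lambda_j^{-\alpha}.$$

By (5), the next iterate has $L^+=L+\alpha\gamma^j+O(1)$. Therefore

$$L^+/\gamma^{j+1}=(\xi+\alpha)/\gamma+O(\gamma^{-j}).$$

The map $\xi\mapsto(\xi+\alpha)/\gamma$ is a contraction with fixed point $\xi_*$, and it sends $[0.6,\xi_1]$ into the interior of that interval. For large initial $j$, the argument thus repeats with $j+1,j+2,\dots$, and $L_k/\gamma^{j+k}\to\xi_*$. Hence $L_{k+1}/L_k\to\gamma$. □

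Repeating a ratio extends Theorem 5.1 to every $p\ge3$. The feasible sets in our examples are not polyhedra, and they cannot be: for linear ratios on a polytope, $F$ has finitely many rational pieces.

Two quantitative questions remain. For two ratios, we have not determined the exact power of $\log L$, which lies between 1 and 3. For three ratios, we do not claim that $21/11$ is the smallest attainable threshold.

## References

1. CROUZEIX, J. P., FERLAND, J. A., and SCHAIBLE, S., *An Algorithm for Generalized Fractional Programs*, Journal of Optimization Theory and Applications, Vol. 47, pp. 35–49, 1985.
2. DINKELBACH, W., *On Nonlinear Fractional Programming*, Management Science, Vol. 13, pp. 492–498, 1967.
3. SCHAIBLE, S., *Fractional Programming, II: On Dinkelbach's Algorithm*, Management Science, Vol. 22, pp. 868–873, 1976.
4. CROUZEIX, J. P., FERLAND, J. A., and SCHAIBLE, S., *A Note on an Algorithm for Generalized Fractional Programs*, Journal of Optimization Theory and Applications, Vol. 50, pp. 183–187, 1986.
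5. BORDE, J., and CROUZEIX, J. P., *Convergence of a Dinkelbach-Type Algorithm in Generalized Fractional Programming*, Zeitschrift für Operations Research, Vol. 31, pp. A31–A54, 1987.
6. BARROS, A. I., FRENK, J. B. G., SCHAIBLE, S., and ZHANG, S., *A New Algorithm for Generalized Fractional Programs*, Mathematical Programming, Vol. 72, pp. 147–175, 1996.
7. GUGAT, M., *A Fast Algorithm for a Class of Generalized Fractional Programs*, Management Science, Vol. 42, pp. 1493–1499, 1996.
8. WANG, J., CHEN, H., and XIA, Y., *Minimax-Optimal Root Finding for Monotone Concave Functions*, Preprint, arXiv:2612.46638.
9. HARDY, G. H., *Weierstrass's Non-Differentiable Function*, Transactions of the American Mathematical Society, Vol. 17, pp. 301–325, 1916.
10. ANDERSON, J. M., and PITT, L. D., *Probabilistic Behaviour of Functions in the Zygmund Spaces $\Lambda^\ast$ and $\lambda^\ast$*, Proceedings of the London Mathematical Society, Vol. 59, pp. 558–592, 1989.
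11. AZUMA, K., *Weighted Sums of Certain Dependent Random Variables*, Tôhoku Mathematical Journal, Vol. 19, pp. 357–367, 1967.
12. ERDŐS, P., and RÉNYI, A., *On Cantor's Series with Convergent $\sum1/q_n$*, Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica, Vol. 2, pp. 93–109, 1959.
13. ANTONELLI, G., and YOUNG, R., *Vertical Curves and Vertical Fibers in the Heisenberg Group*, Preprint, 2024.
14. LOGUNOV, A., and ZAKHAROV, D., *A Fractal-Like Configuration of Point-Line Pairs for the Minimal Distance Problem*, Preprint, 2025.
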